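# What a Perfectly Trained VAE-Noisy Estimator Computes: The Price of Using the Observation Twice

Claude

*Autonomous unpublished manuscript*

**Abstract**—The VAE-noisy estimator of Baur, Fesl, and Utschick encodes a noisy observation, decodes a mean and a circulant covariance that were trained on ground-truth data, and applies the resulting linear minimum mean squared error filter to the same observation. We determine what this estimator computes when data, network capacity, and optimization are unlimited. For Gaussian priors, we find the estimator at every global optimum and every signal-to-noise ratio (SNR). It equals the conditional mean only if the prior covariance is circulant, whereas the variant trained without ground-truth data is always exact. For regular priors on a manifold, we obtain the exact high-SNR limit of the ratio of its mean squared error to the minimum. With $K$ latent samples, this limit is strictly larger than one and at most $5/4+1/(4K)$, and the upper bound is attained. The loss need not vanish for large antenna arrays: for a line-of-sight channel with a random direction, it tends to about 0.41 dB. For manifold priors, inflating the noise variance in the final filter removes the loss as $K$ grows, without retraining.

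## I. Introduction

A conditionally Gaussian model of the prior turns estimation into an average of linear minimum mean squared error (LMMSE) filters. For Gaussian mixtures, this average converges to the conditional mean estimator (CME) if the model converges to the prior [3]. Baur, Fesl, and Utschick [1], extending [2], obtain such a model from a variational autoencoder (VAE). Their variant *VAE-real* is trained on noisy observations alone. Their variant *VAE-noisy* has the same encoder input, but its decoder is scored on ground-truth data.

Theorem 1 of [1] bounds the distance to the CME under the hypothesis that the trained model reproduces the prior. The accompanying discussion argues that the estimator should approach the CME for data on a low-dimensional manifold, where the encoder variances can vanish. However, the latent vector is computed from the observation and is then combined with that same observation as if it were independent of the noise. This raises the question of which estimator the VAE-noisy objective actually selects.

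The objective itself is the denoising VAE objective of Im et al. [4]. Shu et al. [5] describe its best encoder for a fixed decoder and its best decoder for a fixed encoder. Wang and Ziyin [6] find the joint optimum among linear networks with an isotropic decoder variance. Related Gaussian problems are the information bottleneck [7] and compression under individual distortion constraints [8], [9]. Small-variance limits are known for the ordinary VAE on a manifold [10] and for rate-distortion functions [11]. None of these works considers the subsequent LMMSE stage. To our knowledge, its mean squared error (MSE) at the training optimum has not been determined before.

We make the following *contributions*:

- For Gaussian priors, we solve the training problem over all nonlinear encoders and decoders, including latent-dependent variances. The resulting estimator is the CME if and only if the prior covariance is circulant. Its MSE is always within a dimension-free factor of the minimum.
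- For manifold priors, we show that all asymptotically optimal VAEs have the same high-SNR MSE. We give a formula for it and the sharp bound $5/4+1/(4K)$.
- We show that ground-truth training data are never harmful in this limit for $K\le3$ latent samples and always harmful for large $K$. We also give a correction of the final filter.
- We evaluate the loss for a line-of-sight channel and show that it persists as the array grows.

Section II states the problem. Section III contains the main results, Section IV applies them to channel estimation, and Section V concludes. The longer proofs are in the Appendix.

*Notation:* The $k$-th unit vector is $e_k$, and $\|a\|_\Lambda^2=a^{\mathrm H}\Lambda a$. For a matrix $A$, $\operatorname{diag}A$ is its diagonal part. Tangent spaces and orthogonality refer to $\mathbb C^N$ as a real space with inner product $\operatorname{Re}a^{\mathrm H}b$. A term $o_P(1)$ tends to zero in probability.

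## II. Preliminaries

### A. Signal Model and Problem Formulation

As in [1, Thm. 1], we observe
$$y=h+n\in\mathbb C^N,\qquad n\sim\mathcal N_{\mathbb C}(0,\varsigma^2I), \tag{1}$$
with $n$ independent of $h$. This covers unitary pilot matrices. We work in the discrete Fourier transform (DFT) domain, so that *circulant and block-circulant covariances are diagonal*. We write
$$m=m(y)=\mathrm E[h\,|\,y],\qquad v_k(y)=\operatorname{Var}(h_k\,|\,y),\qquad \mathrm{mmse}=\mathrm E\|h-m\|^2 .$$

A VAE consists of the latent prior $p(z)=\mathcal N(0,I)$ on $\mathbb R^{N_{\mathrm L}}$, an encoder $q(z|y)$, and a decoder $p_\theta(h|z)=\mathcal N_{\mathbb C}(\mu(z),\varsigma^2C(z))$. Here $C$ is diagonal with entries $c_k>0$, and $\Lambda=C^{-1}$ has entries $\lambda_k$. All maps are measurable and otherwise unrestricted. We call an encoder *standard* if it is Gaussian with a diagonal covariance, as in [1].

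For a decoder output $\eta=(\mu,\lambda)$, the conditional expectation of the log-likelihood of $h$ given $y$ is
$$\ell_\eta(y)=\sum_{k}\left[\log\frac{\lambda_k}{\pi\varsigma^2}-\lambda_k\frac{|m_k-\mu_k|^2+v_k(y)}{\varsigma^2}\right]\le-\sum_k\log\big(\pi e\,v_k(y)\big). \tag{2}$$
VAE-noisy minimizes the expected negative evidence lower bound
$$\mathcal L=\mathrm E\big[\mathrm{D_{KL}}(q(\cdot|y)\,\|\,p)\big]-\mathrm E\big[\ell_{\eta(z)}(y)\big]. \tag{3}$$

After training, the LMMSE stage computes
$$t(z,y)=\mu(z)+P(z)\,(y-\mu(z)),\qquad P=C(C+\kappa I)^{-1}. \tag{4}$$
The filter of [1] has $\kappa=1$, which we assume unless stated otherwise. The estimator $\hat h^{(K)}$ averages (4) over $K$ independent samples from $q(\cdot|y)$, and $\hat h^{(\infty)}=\mathrm E[t\,|\,y]$. The *MAP-VAE estimator* evaluates (4) at the encoder mean. Since $h$ and $z$ are independent given $y$, the MSE ratio is
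$$\rho_K:=\frac{\mathrm E\|\hat h^{(K)}-h\|^2}{\mathrm{mmse}}=1+\frac{\mathrm E\|\hat h^{(K)}-m\|^2}{\mathrm{mmse}}. \tag{5}$$
Our problem is to determine $\rho_K$ when (3) is minimized.

### B. VAE-Real as a Reference

VAE-real replaces $\ell_\eta(y)$ by the log-density of $\mathcal N_{\mathbb C}(\mu,\varsigma^2(C+I))$ at $y$. Here $c_k=0$ is admissible. Its loss is the differential entropy of $y$ plus $\mathrm{D_{KL}}(p(y)q(z|y)\,\|\,p_\theta(y,z))$.

The divergence can be made zero by taking $C=0$, $\mu(z)\sim p(h)$, and the exact posterior as encoder. For a Gaussian prior, a linear $\mu$ with orthogonal columns makes this encoder standard. The following fact combines the derivation in [1] with the familiar factor two of posterior sampling [12].

**Proposition 1.** *If the divergence is zero, VAE-real satisfies $\hat h^{(\infty)}=m$ and $\rho_K\le1+1/K$. Equality holds if the support of the prior contains no translate of any $\mathbb Ce_k$.*

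*Proof:* We have $p_\theta(y)=p(y)$, so $p_\theta(h)=p(h)$ by deconvolution, and $q$ is the model posterior. Thus $t=\mathrm E_\theta[h|y,z]$ has conditional mean $m$ given $y$, and its conditional variance is at most that of $h$. The support condition forces $C(z)=0$ almost surely, in which case $t$ is a posterior sample. ∎

## III. VAE-Noisy at the Training Optimum

### A. A Decomposition of the Training Loss

Both main results use the following identity. It is a form of the classical duality for rate-distortion functions [13] and mixture likelihoods [14].

**Lemma 1.** *Let $F(y)>0$ have an integrable logarithm, and suppose that*
$$\Psi(\eta)=\mathrm E\big[e^{\ell_\eta(y)}/F(y)\big]$$
*is bounded. Let $\nu_\eta$ be the probability density $p(y)e^{\ell_\eta(y)}/(F(y)\Psi(\eta))$. Every VAE with finite loss satisfies*
$$\mathcal L+\mathrm E\log F(y)=\mathrm{D_{KL}}\big(p(y)q(z|y)\,\big\|\,p(z)\nu_{\eta(z)}(y)\big)-\mathrm E\log\Psi(\eta(z)). \tag{6}$$

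*Proof:* Insert the definition of $\nu_\eta$ into the divergence. ∎

### B. Gaussian Priors at Every SNR

Let $h\sim\mathcal N_{\mathbb C}(0,R)$, and normalize $\varsigma=1$. The error covariance of the CME is $S=R(I+R)^{-1}$, and $m=Sy$ has covariance $M=R-S$. For a positive diagonal $C$, take an eigendecomposition $C^{-1/2}MC^{-1/2}=\sum_i\gamma_io_io_i^{\mathrm H}$ and define the reverse water-filling matrix
$$V(C)=C^{1/2}\Big(\sum_i\min(\gamma_i,1)\,o_io_i^{\mathrm H}\Big)C^{1/2}.$$

**Theorem 1.** *Let $R$ have a positive diagonal, and let $N_{\mathrm L}\ge2\operatorname{rank}R$. The equation*
$$C=\operatorname{diag}\big(S+V(C)\big) \tag{7}$$
*has exactly one positive diagonal solution. Set $\tilde R=C+M-V(C)$. The minimum of (3) is attained by a linear VAE with a standard encoder, and every minimizer has the following properties.*

1. *It has $C(z)=C$ almost everywhere, its model prior is $\mathcal N_{\mathbb C}(0,\tilde R)$, and*
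$$\hat h^{(\infty)}=m+C(I+C)^{-1}\big(I-\tilde R^{-1}R\big)(y-m). \tag{8}$$
*If the encoder is standard and the decoder is continuous, the MAP-VAE estimator also equals (8).*
2. *The estimator (8) is the CME if and only if $R$ is diagonal.*
3. *For all $K$, $\rho_K\le85/36$.*

*Proof:* See Appendix A.

The discrepancy is not caused by a lack of expressiveness. Every nonsingular $R$ is represented exactly by a small diagonal $C$ and a linear decoder mean, and VAE-real attains the CME. The VAE-noisy objective instead prefers the model $\tilde R$, which differs from $R$ unless $R$ is diagonal. The hypothesis of [1, Thm. 1] therefore fails at the global optimum. We do not claim that the constant $85/36$ is sharp.

### C. Manifold Priors at High SNR

Let $h$ have a continuous, positive density $f$ on a compact smooth submanifold $\mathcal M\subset\mathbb C^N$ of real dimension $r\ge1$, possibly with boundary. Let the columns of $U_x\in\mathbb C^{N\times r}$ be a real orthonormal basis of the tangent space $T_x$. Define
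$$s_k(x)=\tfrac12\sum_{i}|(U_x)_{ki}|^2\in[0,1],\qquad\text{so that}\quad\sum_ks_k(x)=r/2 .$$
We call the prior *regular* if $0<s_k(x)<1$ for all $x$ and $k$. This says that $T_x$ neither is orthogonal to nor contains any $\mathbb Ce_k$.

For a regular prior, the function
$$J_x(\lambda)=\sum_k\big(\lambda_ks_k(x)-\log\lambda_k\big)+\tfrac12\log\det\operatorname{Re}\big(U_x^{\mathrm H}\Lambda U_x\big) \tag{9}$$
has a unique minimizer $\lambda^*(x)$, as shown in Appendix B. Denote the minimum by $J^*(x)$, and set $c_k^*=1/\lambda_k^*$ and $p_k=c^*_k/(c^*_k+\kappa)$. With all quantities evaluated at $x=h$, let
$$\alpha_\kappa=\frac2r\,\mathrm E\sum_kp_k^2(1-s_k),\qquad \beta_\kappa=\frac2r\,\mathrm E\sum_k(1-p_k)^2(c^*_k-s_k). \tag{10}$$

**Theorem 2.** *Let the prior be regular, $N_{\mathrm L}\ge r$, and $\varsigma\to0$.*

1. *The infimum of (3), over all encoders or over standard encoders only, is $\mathcal L^*_\varsigma+o(1)$, where*
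$$\mathcal L_\varsigma^*=(N-r/2)\log(\pi\varsigma^2)+\mathrm E\big[J^*(h)-\log f(h)\big].$$
2. *For every family of VAEs with loss $\mathcal L^*_\varsigma+o(1)$, every $1\le K\le\infty$, and every $\kappa>0$,*
$$\rho_K\to1+\alpha_\kappa+\beta_\kappa/K. \tag{11}$$
3. *We have $0<\alpha_\kappa\le1/(4\kappa)$ and $0<\beta_\kappa\le\kappa/4$. In particular, for $\kappa=1$,*
$$1<\lim_{\varsigma\to0}\rho_K\le\frac54+\frac1{4K}. \tag{12}$$
*The upper bound is attained in every dimension $N$.*

*Proof:* See Appendix B.

*1) Origin of the Loss:* The optimal decoder reports the error variance of its own mean. This variance cannot fall below the posterior variance, so $c_k^*\ge s_k$. The LMMSE stage reads it as prior uncertainty and returns to $y$, from which it passes a fraction $p_k$ of the noise normal to the manifold. The CME rejects this noise. The difference is the term $\alpha_\kappa$, which averaging cannot remove.

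*2) The MAP-VAE Estimator:* The loss (3) does not control a general decoder at individual latent points, so part 2 concerns the sampling estimators. For the asymptotically optimal family constructed in Appendix B, the variances of the active latent coordinates tend to zero and the MAP-VAE ratio tends to $1+\alpha_1>1$. Vanishing encoder variances thus do not imply MSE-optimality. For Gaussian priors, the same limit holds for all continuous minimizers.

**Corollary 1.** *In Theorem 1, fix $R$ and let $\varsigma\to0$. Suppose that $T=\operatorname{range}R$ has $0<s_k<1$ for all $k$, and compute (10) from $T$. Then the minimizers satisfy (11) with $\kappa=1$. For standard encoders and continuous decoders, the MAP-VAE ratio tends to $1+\alpha_1\in(1,5/4]$.*

*Proof:* See Appendix C.

*3) The Value of Ground-Truth Data:* On a compact manifold, the ideal VAE-real of Proposition 1 has $\rho_K=1+1/K$. By (12), VAE-noisy is asymptotically at least as good for $K\le3$. By (11), it is strictly worse once $K>(1-\beta_1)/\alpha_1$. For the extremal priors, this happens at $K=4$.

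*4) A Correction Without Retraining:* Choosing $\kappa=\sqrt K$ in (4) gives
$$\lim_{\varsigma\to0}\rho_K\le1+\frac1{2\sqrt K}$$
for every regular prior. This amounts to multiplying the noise variance in the LMMSE formula by $\sqrt K$.

## IV. Example Application: Channel Estimation

Consider first two antennas and one Rayleigh-fading path whose direction lies midway between the two DFT beams. In the DFT domain, $R=aa^{\mathrm H}$ with $|a_1|^2=|a_2|^2=1/2$. For $\varsigma=1$, the solution of (7) is $C=I/2$, and (8) equals $y/3$. Its MSE is $2/3$, while $\mathrm{mmse}=1/2$. At high SNR, $s_k=1/2$ and $c_k^*=1$, so the MAP-VAE ratio tends to $5/4$. The bound of Corollary 1 is thus attained by a Toeplitz covariance.

One may expect the loss to disappear for large arrays. To test this, consider a line-of-sight channel with normalized gain at a uniform linear array. Its antenna-domain entries are
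$$e^{\mathrm j(\varphi+i\omega)},\qquad i=0,\dots,N-1, \tag{13}$$
where $\varphi$ and $\omega$ are independent and uniform on $[0,2\pi)$. Let $\operatorname{sinc}\tau=\sin(\pi\tau)/(\pi\tau)$ and
$$s(\tau)=\tfrac12\Big[(\operatorname{sinc}\tau)^2+\tfrac3{\pi^2}(\operatorname{sinc}'\tau)^2\Big].$$

**Proposition 2.** *The prior (13) is regular with $r=2$ for every $N\ge2$. As $N\to\infty$, $\beta_1\to0$ and*
$$\alpha_1\to\int_{\mathbb R}\frac{s(\tau)^2\,(1-s(\tau))}{(1+s(\tau))^2}\,\mathrm d\tau>0. \tag{14}$$

*Proof:* See Appendix D.

Numerical quadrature gives about $0.099$ for (14), which is a loss of 0.41 dB. The estimation error stays concentrated on the few beams next to the path, however large the array is.

## V. Conclusion

Perfect training does not make VAE-noisy the CME. For Gaussian priors, it is exact only for circulant covariances. For regular manifold priors at high SNR and many latent samples, it loses a positive amount of at most $10\log_{10}(5/4)\approx0.97$ dB, which a rescaled final filter removes.

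The results assume unrestricted networks, unitary pilots, and one VAE per SNR, as in [2]. They do not predict the ranking of the finite networks in [1], which are trained over a range of SNRs. Extending (11) to that training scheme and to wide observation matrices remains open.

## Appendix

### A. Proof of Theorem 1

*Existence of a solution.* Let $\psi(\gamma)=\gamma$ for $\gamma\le1$ and $\psi(\gamma)=1+\log\gamma$ otherwise. The function
$$j(\lambda)=\sum_k(\lambda_kS_{kk}-\log\lambda_k)+\operatorname{tr}\psi\big(M^{1/2}\Lambda M^{1/2}\big) \tag{15}$$
is continuously differentiable. It is coercive because $S_{kk}>0$ and $\psi\ge0$. Its partial derivatives are $S_{kk}-c_k+V(C)_{kk}$, so a minimizer solves (7).

Fix any solution $C$, and put $V=V(C)$, $B=M-V$, and $W=C-V$. The eigendecomposition and (7) give
$$B,W\succeq0,\quad\tilde R=C+B=M+W,\quad B\Lambda W=0,\quad\tilde R^{-1}W=\Lambda W,\quad\operatorname{diag}W=\operatorname{diag}S. \tag{16}$$

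*Lower bound.* Write $\phi(\cdot;\mu,C)$ for the complex Gaussian density, and choose $F(y)=\phi(m;0,\tilde R)e^{-\operatorname{tr}\Lambda S}$. For $\eta=(\mu,\lambda')$, let
$$Q(g)=\log\frac{\phi(g;\mu,\Lambda'^{-1})}{\phi(g;0,\tilde R)}.$$
Let $w\sim\mathcal N_{\mathbb C}(0,W)$ be independent of $y$. Since $\Lambda'-\Lambda$ is diagonal, (16) yields
$$\ell_\eta(y)-\log F(y)=Q(m)-\operatorname{tr}(\Lambda'-\Lambda)W=\mathrm E_w\,Q(m+w).$$
As $m+w\sim\mathcal N_{\mathbb C}(0,\tilde R)$, Jensen's inequality gives $\Psi(\eta)\le\mathrm E\,e^{Q(m+w)}=1$. By (6), $\mathcal L\ge-\mathrm E\log F$.

If $\Psi(\eta)=1$, the quadratic $Q$ is constant along the range of $W$. That is, $W[\Lambda'(g-\mu)-\tilde R^{-1}g]=0$ for all $g$. Hence $W\Lambda'=W\Lambda$, and the diagonal entries give $\Lambda'=\Lambda$. Also $W\Lambda\mu=0$, which implies $\mu\in\operatorname{range}M$.

*Attainment.* Form independent $\zeta_i\sim\mathcal N_{\mathbb C}(0,1)$ from pairs of latent coordinates. Take $C(z)=C$ and
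$$\mu(z)=C^{1/2}\sum_{\gamma_i>1}\sqrt{\gamma_i-1}\,\zeta_io_i\sim\mathcal N_{\mathbb C}(0,B).$$
Then
$$q(z|y)=p(z)\,e^{\ell_{\eta(z)}(y)}/F(y) \tag{17}$$
integrates to one. It is a standard encoder with a linear mean, because the $o_i$ are orthonormal. Substitution into (3) gives $\mathcal L=-\mathrm E\log F$.

*Part 1.* For any minimizer, both terms on the right of (6) vanish. Hence $C(z)=C$ and $\mu(z)\in\operatorname{range}M$ almost everywhere, and (17) holds. Since every solution of (7) produces a minimizer, the solution is unique.

Integrating (17) gives $\int\phi(m;\mu(z),C)p(z)\,\mathrm dz=\phi(m;0,\tilde R)$ on the range of $M$. Gaussian convolution on this subspace is injective, so $\mu(z)\sim\mathcal N_{\mathbb C}(0,B)$. By (17), the joint law of $(y,\mu)$ is the same as in the linear VAE.

Thus $d=m-\mu$ has covariance $V=C\tilde R^{-1}M$ and conditional mean $\mathrm E[d|y]=C\tilde R^{-1}m$. With $u=y-m$, we have $m=Ru$ and
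$$t-m=(I+C)^{-1}(Cu-d). \tag{18}$$
This proves (8).

Now let the encoder be standard and the decoder continuous. By (17), $\|m-\mu(z)\|^2_\Lambda$ is a polynomial of degree at most two in $z$ for almost every $m\in\operatorname{range}M$. Taking differences in $m$ shows that $\mu$ is a polynomial, and the degree bound then forces it to be affine. Evaluating $t$ at the encoder mean therefore gives $\mathrm E[t|y]$.

*Part 2.* The covariance $I-S$ of $u$ is nonsingular, so (8) equals $m$ if and only if $\tilde R=R$. In that case $R\succeq C\succ0$ and $W=S\succ0$. Then (16) gives $B=0$ and $R=C$. Conversely, if $R$ is diagonal, $C=R$ solves (7) with $V=M$, and $\tilde R=R$.

*Part 3.* By convexity, it suffices to treat $K=1$. In (18), write $Cu-d=Wu-(d-Vu)$. Since $(I+C)^{-2}\preceq\Lambda/4$, $\operatorname{Cov}u\preceq I$, and $0\preceq W\preceq C$,
$$\mathrm E\|(I+C)^{-1}Wu\|^2\le\tfrac14\operatorname{tr}W\Lambda W\le\tfrac14\operatorname{tr}W=\tfrac14\operatorname{tr}S.$$

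Next, $\mathrm E[du^{\mathrm H}]=C\tilde R^{-1}S$ and $M(I-S)=S^2$ give
$$\operatorname{Cov}(d-Vu)=V-C\tilde R^{-1}\,SM(2I-S)\,\tilde R^{-1}C\preceq V.$$
We use $(1+c)^2\ge\frac34(1+4c)$, then $V\preceq C$, and then $V\preceq M$ to obtain
$$\operatorname{tr}(I+C)^{-2}V\le\tfrac43\operatorname{tr}(I+4V)^{-1}V\le\tfrac43\operatorname{tr}(I+4M)^{-1}M\le\tfrac49\operatorname{tr}S.$$
The last step holds because an eigenvalue $s$ of $S$ contributes $s^2/(1-s+4s^2)\le s/3$ to $\operatorname{tr}(I+4M)^{-1}M$. Since $\operatorname{tr}S=\mathrm{mmse}$, the triangle inequality yields $\rho_1\le1+(\frac12+\frac23)^2=\frac{85}{36}$. ∎

### B. Proof of Theorem 2

Throughout, $L$ denotes a constant that depends only on the prior, and $\Pi_x$ is the orthogonal projection onto $T_x$. We abbreviate
$$u=(y-m)/\varsigma,\qquad\xi=(\mu-m)/\varsigma.$$

**Step 1: The local problem and part 3.** We use a convexity argument familiar from the Brascamp–Lieb inequality [15]. By the Cauchy–Binet formula, the determinant in (9) is a sum of monomials $\prod_k\lambda_k^{n_k}$ with nonnegative coefficients. Each monomial belongs to a choice of $r$ real coordinates, of which $n_k\le2$ come from the $k$-th complex coordinate. Its coefficient is positive exactly when the chosen coordinates are independent on $T_x$. As all $s_k>0$, $J_x$ is strictly convex in $\log\lambda$.

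Since $s_k<1$, there is for each $k$ an independent choice with $n_k\le1$. By compactness,
$$e^{-J_x(\lambda)}\le L\,\min_k\lambda_k^{1/2}\;e^{-\sum_i\lambda_i/L}. \tag{19}$$
Thus $\lambda^*(x)$ exists, is unique, and is continuous in $x$.

Let $\xi_x\in T_x$ and $w_x\in T_x^\perp$ be independent Gaussian vectors with densities proportional to $\exp(-\|\cdot\|^2_{\Lambda^*})$ and $\exp(-\|\cdot\|^2)$, respectively. Then $\mathrm E|w_{x,k}|^2=1-s_k$, and the stationarity condition for (9) reads
$$c_k^*=s_k+\mathrm E|\xi_{x,k}|^2. \tag{20}$$
In particular, $\alpha_\kappa$ and $\beta_\kappa$ are positive. Moreover,
$$\sum_k(c_k^*-s_k)/c_k^*=\mathrm E\|\xi_x\|_{\Lambda^*}^2=r/2. \tag{21}$$

Let $\Sigma$ be twice the real covariance operator of $\xi_x$. Then $\Lambda^{*1/2}\Sigma\Lambda^{*1/2}$ is an orthogonal projection, so $\Sigma\preceq C^*$. Also $\Sigma(I-\Pi_x)=0$. With traces taken over $\mathbb R^{2N}$,
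$$\sum_kc_k^*(1-s_k)=\tfrac12\operatorname{tr}\big[(C^*-\Sigma)(I-\Pi_x)\big]\le\tfrac12\operatorname{tr}(C^*-\Sigma)=\sum_ks_k=\frac r2. \tag{22}$$
The upper bounds in part 3 follow from (21), (22), $p_k^2\le c_k^*/(4\kappa)$, and $(1-p_k)^2\le\kappa/(4c_k^*)$.

For the torus $\{|h_1|=\dots=|h_N|=1\}$, we have $r=N$, $s_k=1/2$, and $J_x=\frac12\sum_k(\lambda_k-\log\lambda_k)$. Hence $c_k^*=1$ and $\alpha_1=\beta_1=1/4$.

**Step 2: The posterior.** Let $x=x(y)$ be a nearest point of $\mathcal M$ to $y$, and let $w=(y-x)/\varsigma$. Let $\mathcal G$ be the set of $y$ for which $\|w\|\le\varsigma^{-1/10}$ and $x$ has distance at least $\varsigma^{1/2}$ from $\partial\mathcal M$. Since $\|x-h\|\le2\|n\|$, we have $\Pr(y\notin\mathcal G)=O(\varsigma^{1/2})$.

For $y\in\mathcal G$, $w$ is normal to $T_x$. The normal component of $h-x$ is at most $L\|h-x\|^2$ for all $h\in\mathcal M$. Therefore, uniformly,
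$$\|y-h\|^2=\varsigma^2\|w\|^2+(1+o(1))\|h-x\|^2.$$
Write $\mathcal M$ locally as a graph over $T_x$ and rescale by $\varsigma$. By dominated convergence, the posterior of $(h-x)/\varsigma$ approaches, with its moments, the Gaussian density proportional to $e^{-\|\cdot\|^2}$ on $T_x$. Uniformly on $\mathcal G$, we obtain
$$m=x+o(\varsigma),\qquad v_k=\varsigma^2\big(s_k(x)+o(1)\big),\qquad p(x,w)=(1+o(1))\,f(x)\,\frac{e^{-\|w\|^2}}{\pi^{N-r/2}}. \tag{23}$$
Both $\|u\|^2$ and $\sum_kv_k/\varsigma^2$ are bounded by $\mathrm E[\|n\|^2|y]/\varsigma^2$ and are thus uniformly integrable. In particular, $\mathrm{mmse}=(r/2+o(1))\varsigma^2$.

We also need a crude bound for all $y$. Put $\vartheta=(2+\|y\|)/\varsigma^2$. The log-likelihood is $L\vartheta$-Lipschitz on $\mathcal M$, so the posterior density is at most $L\vartheta^r$. Since $s_k>0$, each set $\{h\in\mathcal M:|h_k-b|\le\epsilon\}$ has volume at most $L\epsilon$. It follows that
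$$\vartheta^{-2r}/L\le v_k(y)\le L. \tag{24}$$

**Step 3: The lower bound on the loss.** In Lemma 1, choose
$$F(y)=\begin{cases}(\pi\varsigma^2)^{r/2-N}f(x)\,e^{-J^*(x)},&y\in\mathcal G,\\ \prod_k(\pi e\,v_k(y))^{-1},&y\notin\mathcal G.\end{cases}$$
By (24) and the Cauchy–Schwarz inequality, the second case contributes $O(\varsigma^{1/4}\log(1/\varsigma))$ to $\mathrm E\log F$. Hence $-\mathrm E\log F=\mathcal L_\varsigma^*+o(1)$.

**Lemma 2.** *We have $\sup_\eta\Psi(\eta)\le1+o(1)$. If $\Psi(\eta_\varsigma)\to1$ along a sequence, there are a subsequence and a point $x_0\in\mathcal M$ such that, under $\nu_{\eta_\varsigma}$,*
$$(x,\lambda,\xi,u)\to(x_0,\lambda^*(x_0),\xi_{x_0},w_{x_0})\quad\text{in distribution}.$$

*Proof:* By (2), the complement of $\mathcal G$ contributes at most $\Pr(y\notin\mathcal G)$ to $\Psi$. On $\mathcal G$, by (23), the measure $p(y)e^{\ell_\eta}/F$ has the $(x,w)$-density
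$$(1+o(1))\,\frac{e^{-\|w\|^2}}{\pi^{N-r/2}}\,\frac{e^{J^*(x)}}{(\pi\varsigma^2)^{r/2}}\prod_k\lambda_k\exp\!\Big(-(1+o(1))\lambda_k\Big[\frac{|x_k-\mu_k|^2}{\varsigma^2}+s_k(x)\Big]\Big). \tag{25}$$
The error terms are uniform in $\eta$, because the $s_k$ are bounded away from zero.

Fix $k$. Cover $\mathcal M$ by finitely many patches, each a graph of bounded slope over $r$ real coordinates with $n_k\le1$. On each patch, drop the other coordinates from the squared distances and integrate. This gives at most $L\prod_i\lambda_i^{1-n_i/2}e^{-\lambda_i/L}$. The mass of (25) is therefore bounded by the right side of (19), with a larger $L$.

Consider a sequence along which $\Psi$ stays away from zero. The preceding bound confines $\lambda$ to a compact subset of $(0,\infty)^N$. Then (25) forces $\operatorname{dist}(\mu,\mathcal M)=O(\varsigma)$. Let $x_\varsigma\in\mathcal M$ be nearest to $\mu$, and pass to a subsequence with
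$$x_\varsigma\to x_0,\qquad\lambda\to\lambda_0,\qquad(\mu-x_\varsigma)/\varsigma\to b.$$
In rescaled graph coordinates $\tau\approx(x-x_\varsigma)/\varsigma$, dominated convergence gives
$$\begin{aligned}\limsup\Psi&\le\frac{e^{J^*(x_0)}}{\pi^{r/2}}\prod_k\lambda_{0,k}e^{-\lambda_{0,k}s_k(x_0)}\int_{T_{x_0}}e^{-\|b-\tau\|^2_{\Lambda_0}}\,\mathrm d\tau\\&=\exp\Big(J^*(x_0)-J_{x_0}(\lambda_0)-\min_{\tau\in T_{x_0}}\|b-\tau\|^2_{\Lambda_0}\Big)\le1.\end{aligned}$$
The first inequality accounts for a possible truncation of the domain near $\partial\mathcal M$.

If $\Psi\to1$, then $\lambda_0=\lambda^*(x_0)$, $b\in T_{x_0}$, and the truncated mass vanishes. The rescaled densities then converge in $L^1$. Since $\xi=b-\tau+o(1)$ and $u=w+o(1)$, the second claim follows. ∎

Lemmas 1 and 2 give $\mathcal L\ge\mathcal L^*_\varsigma-o(1)$ uniformly over all VAEs.

**Step 4: A matching VAE with a standard encoder.** We use $r$ latent coordinates and leave the others at their prior. Fix $\epsilon>0$, and extend $\mathcal M$ slightly beyond its boundary.

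Near any $x_0\in\mathcal M$, there is a parameterization $\Phi$ with $\operatorname{Re}(\mathrm D\Phi^{\mathrm H}\Lambda^*(x_0)\mathrm D\Phi)=I$ at $x_0$. Its volume element there is $g(x_0)^{-1/2}$, where $g=\det\operatorname{Re}(U^{\mathrm H}\Lambda^*U)$. Shrink its domain so that $\mathrm D\Phi$, $f$, $s_k$, and $\lambda^*$ vary by at most $\epsilon$.

Partition $\mathcal M$ into finitely many pieces with boundaries of measure zero, each relatively compact in such a chart. Cover the closure of each piece, in its coordinates, by finitely many open cubes whose total volume is at most $1+\epsilon$ times that of the piece. Label the cubes $B_j$, with charts $\Phi_j$ and base points $x_j$. Every $x\in\mathcal M$ can be assigned an index $j(x)$ such that $\Phi_j^{-1}(x)$ lies in a fixed compact subset of $B_j$. The numbers $f(x_j)g(x_j)^{-1/2}|B_j|$ sum to $1+O(\epsilon)$. Normalize them to probabilities $\pi_j$.

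Split the latent space along its first axis into slabs of prior mass $\pi_j$. Let $\Theta_j$ be the coordinatewise increasing map that carries the prior, conditioned on slab $j$, to the uniform law on $B_j$. On this slab, define the decoder by $\mu=\Phi_j\circ\Theta_j$ and $\lambda=\lambda^*(x_j)$. The encoder mean $\bar z$ is the point of slab $j(x)$ with $\mu(\bar z)=x(y)$. The encoder variances are $\varsigma^2/(2\,\Theta_{j,i}'(\bar z_i)^2)$.

The means stay in compact subsets of the open slabs, so samples leave their slab with exponentially small probability. Since $p(z)=(\pi_j/|B_j|)\prod_i\Theta'_{j,i}(z_i)$ on slab $j$,
$$\mathrm{D_{KL}}(q(\cdot|y)\|p)=-\log f(x)+\tfrac12\log g(x)-\tfrac r2\log(\pi e\varsigma^2)+O(\epsilon)+o(1).$$
By Taylor expansion, $\mu(z)-x$ has conditional mean $O(\varsigma^2)$, and its expected squared $\Lambda$-norm is $\varsigma^2(r/2+O(\epsilon)+o(1))$. Together with (23) and $\|h-x\|\le2\|n\|$, this gives
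$$-\mathrm E\,\ell_{\eta(z)}(y)=N\log(\pi\varsigma^2)+\mathrm E\sum_k(\lambda^*_ks_k-\log\lambda^*_k)+\tfrac r2+O(\epsilon)+o(1).$$
The total loss is $\mathcal L_\varsigma^*+O(\epsilon)+o(1)$. Letting $\epsilon\to0$ slowly enough proves part 1.

For this family, the MAP-VAE estimate is $x+P(y-x)$. By (23), its MSE ratio tends to $1+\alpha_\kappa$.

**Step 5: The law of one latent sample.** Now take any family with $\mathcal L=\mathcal L^*_\varsigma+o(1)$. By (6) and Lemma 2, $\Psi(\eta(z))\to1$ in probability, and the divergence in (6) tends to zero. By the chain rule and Pinsker's inequality, the total variation distance between the law of $y$ given $z$ and $\nu_{\eta(z)}$ is $o_P(1)$. Since Lemma 2 applies to every subsequence and $x-h\to0$,
$$(x,\lambda(z),\xi,u)\to(h,\lambda^*(h),\xi_h,w_h)\quad\text{in distribution}. \tag{26}$$

To pass to second moments, let
$$Z=\sum_k\lambda_k\big(|\xi_k|^2+v_k/\varsigma^2\big).$$
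Multiplying all decoder precisions by $a>0$ changes the loss by $(a-1)\mathrm EZ-N\log a$. The choice $a=1/2$ shows that $\mathrm EZ<\infty$. The choice $1/a=\mathrm EZ/N$ lowers the loss by $N(1/a-1+\log a)$. By Step 3 this gain is $o(1)$, so $\mathrm EZ\to N$.

By (20) and (26), the limit law of $Z$ also has mean $N$. As $Z\ge0$, it is uniformly integrable. The normalized error
$$\chi=(t-m)/\varsigma=Pu+(I-P)\xi$$
satisfies $\|\chi\|^2\le2\|u\|^2+\kappa Z/2$. Hence $\|\chi\|^2$ is uniformly integrable, and
$$\mathrm E\|\chi\|^2\to\tfrac r2(\alpha_\kappa+\beta_\kappa). \tag{27}$$

**Step 6: The average over latent samples.** Let $b(y)=\mathrm E[\Lambda\xi\,|\,y]$. We show that $b=o_P(1)$. On $\mathcal G$, both $\lambda_k$ and $|\lambda_k\xi_k|$ are at most $LZ$. Therefore (26) implies that $b$ is tight and that
$$\mathrm E[\Lambda|y]=\Lambda^*(x)+o_P(1),\qquad\operatorname{dist}\big(C^*(x)b,\,T_x\big)=o_P(1). \tag{28}$$

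Define
$$\Gamma(y)=\frac{1}{F(y)}\int e^{\ell_{\eta(z)}(y)}p(z)\,\mathrm dz,\qquad \Delta(y)=\mathrm{D_{KL}}(q(\cdot|y)\|p)-\mathrm E[\ell_{\eta(z)}(y)|y]+\log F(y).$$
We have $\mathrm E\Gamma\le1+o(1)$ by Lemma 2, and $\mathrm E\Delta=o(1)$. The Gibbs variational inequality gives $\Delta+\log\Gamma\ge0$, and $\Gamma-1-\log\Gamma\ge0$ always holds. The sum of these two nonnegative terms has mean $o(1)$. Hence $\Gamma=1+o_P(1)$ and $\Delta=o_P(1)$.

Let $y'=h+n'$ be a second observation with independent noise, and put $\delta=(m(y')-m(y))/\varsigma$. We apply the Gibbs inequality at $y'$ with the encoder distribution of $y$:
$$\log\Gamma(y')\ge\int\big[\ell_{\eta(z)}(y')-\ell_{\eta(z)}(y)\big]q(z|y)\,\mathrm dz-\Delta(y)+\log\frac{F(y)}{F(y')}.$$
Since $y'$ has the same law as $y$, the left side is $o_P(1)$. So are the last two terms on the right. By (2), (23), and (28), we obtain
$$2\operatorname{Re}\delta^{\mathrm H}b(y)\le\|\delta\|^2_{\Lambda^*(x)}+o_P(1). \tag{29}$$

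By Step 2, $\delta=\Pi_x(h-x+n')/\varsigma+o_P(1)$. Given $y\in\mathcal G$, the first term has a density that is uniformly bounded below on the unit ball of $T_x$. Suppose that $\epsilon\le\|\Pi_xb\|$ and $\|b\|\le1/\epsilon$ with probability at least $\epsilon$ along a sequence. On this event, with conditional probability bounded below, $\delta$ is close to a small fixed positive multiple of $\Pi_xb/\|\Pi_xb\|$. There, the linear term in (29) exceeds the quadratic term by a fixed margin, which is a contradiction.

Thus $\Pi_xb=o_P(1)$. By (28), $b=\Lambda^*\tau+o_P(1)$ with $\tau\in T_x$. Since $\Pi_x\Lambda^*$ is uniformly positive definite on $T_x$, we conclude that $b=o_P(1)$.

Let $P^*$ be diagonal with entries $p_k(x)$. By (26) and uniform integrability,
$$\mathrm E[\chi|y]=P^*u+(I-P^*)C^*b+o_P(1)=P^*u+o_P(1).$$
Hence $\mathrm E\|\mathrm E[\chi|y]\|^2\to\frac r2\alpha_\kappa$. Finally,
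$$\varsigma^{-2}\,\mathrm E\|\hat h^{(K)}-m\|^2=\tfrac1K\,\mathrm E\|\chi\|^2+\big(1-\tfrac1K\big)\mathrm E\|\mathrm E[\chi|y]\|^2.$$
Together with (5) and (27), this proves (11). ∎

### C. Proof of Corollary 1

Apply Theorem 1 to $R/\varsigma^2$. Then $S$ tends to the projection onto $T$, and all nonzero $\gamma_i$ diverge, locally uniformly in $\lambda$. Up to an additive constant, (15) therefore converges locally uniformly to (9).

Since (9) has a strict minimizer, (15) has stationary points converging to $\lambda^*$. By the uniqueness in Theorem 1, $C\to C^*$. In (18), we then have
$$\mathrm E\|\mathrm E[d|y]\|^2_\Lambda=\sum_{\gamma_i>0}1/\gamma_i\to0,\qquad \mathrm E|d_k|^2\to c_k^*-s_k,\qquad \mathrm E|u_k|^2\to1-s_k.$$
This gives (11). The remaining claims follow from part 1 of Theorem 1 and Step 1 of Appendix B. ∎

### D. Proof of Proposition 2

The first two entries of (13) determine $(\varphi,\omega)$ smoothly, so the support is an embedded torus. Put $\tau_k=N\omega/(2\pi)-k$ and $D(\tau)=\sin(\pi\tau)/(N\sin(\pi\tau/N))$. Up to one phase factor per coordinate, the tangent space in the DFT domain has the basis $\mathrm ja,\,b$, where
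$$a_k=D(\tau_k),\qquad b_k=\frac{\sqrt3\,D'(\tau_k)}{\pi\sqrt{1-N^{-2}}}.$$
By Parseval's identity, $a$ and $b$ are orthonormal real vectors. Hence $s_k=(a_k^2+b_k^2)/2\le1/2$. Also $s_k>0$, because the zeros of $D$ are simple. The prior is thus regular.

The matrix $\operatorname{Re}(U^{\mathrm H}\Lambda^*U)$ is diagonal with entries $G_a=\sum_k\lambda_k^*a_k^2$ and $G_b=\sum_k\lambda^*_kb_k^2$. By (20),
$$\sum_k(c_k^*-s_k)=\frac1{2G_a}+\frac1{2G_b}. \tag{30}$$
By (21), the nonnegative numbers $1-\lambda_k^*s_k$ sum to one. Since $a_k^2/s_k\le2$, we get $G_a\ge\sum_ka_k^2/s_k-2$, and likewise for $G_b$.

All these sums depend on $\omega$ only through the offset $\tau=\tau_0\bmod1$, which is uniform. Fix $\tau\notin\{0,1/2\}$, and index the beams by their positions $\tau+l$ relative to the path. For each fixed integer $l$, as $N\to\infty$, the entries of $a$ and $b$ tend to $\operatorname{sinc}(\tau+l)$ and $\frac{\sqrt3}\pi\operatorname{sinc}'(\tau+l)$. The ratio of the squares of these limits tends to $\frac13\tan^2(\pi\tau)\in(0,\infty)$ as $|l|\to\infty$. By Fatou's lemma, $G_a$ and $G_b$ diverge, so (30) tends to zero.

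Parseval's identity gives $\sum_ls(\tau+l)=1$. By Scheffé's lemma and (30), both $(s_k)$ and $(c_k^*)$ converge in $\ell^1$ to $(s(\tau+l))_l$. The two sums in (10) therefore converge to
$$\sum_l\frac{s(\tau+l)^2\,(1-s(\tau+l))}{(1+s(\tau+l))^2}\qquad\text{and}\qquad0.$$
Both are bounded by $1/4$ for every $N$, by (21) and (22). Integration over $\tau\in[0,1)$ completes the proof. ∎
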